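# Noise Schedule Design from Fisher Information: A Hidden-Scale Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Wang and Srikant design diffusion noise schedules by solving a control problem whose state is the Fisher information of the noised data. We prove a limit on every design of this kind. For each large $M$, we construct $M+1$ smooth targets on $\mathbb R^d$ whose Fisher information is exactly equal at every noise level. Each target has its own $n$-step schedule, $4\le n\le M$, with Kullback–Leibler (KL) error $O\big(\frac dM\frac{\log n}{n}\big)$. Yet any single schedule with $n<M$ steps, from a class containing those of Kong et al., has error $\Omega(d/M)$ on at least $M-n$ of the targets. The normalized Fisher information of the targets has logarithm $O(M\log M)$. Knowing only the Fisher trajectory can therefore cost a factor of order $\log\mathcal J_\star/\log\log\mathcal J_\star$ in the number of steps. For $d\asymp M$, this is the difference between $O(1)$ and $\Omega(d)$ steps. The bounds concern the law of the sampler's output and hold with exact scores.

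## 1 Introduction

A diffusion sampler integrates a reverse-time SDE in finitely many steps, and the noise schedule decides where those steps are spent. The best schedule depends on the target, so a design principle must say which features of the target matter.

Kong, Wang and Srikant (2026), KWS below, propose one scalar function of time: the Fisher information $\mathcal J_t$ of the forward process. They bound the sampling error by a functional of $\mathcal J_t$ and minimize it by optimal control. For large $n$ they obtain
$$\mathrm{KL}(p_\star\|\hat p_\star)\lesssim \frac dn(\mathcal L+\log n)^2,\qquad \mathcal L=\log\frac{\mathcal J_\star\|X_\star\|_{L_2}^2}{d^2}.$$
The same curve, written as a minimum mean-square error (MMSE), underlies other recent schedules (Aghapour et al., 2026; Wainwright, 2026).

One might hope that a finer analysis of this curve would identify a near-optimal schedule for each target. Known lower bounds do not decide this, because they treat particular schedules or algorithms that do not know the curve. Two non-congruent laws can share the curve (arXiv:2612.27963), but that fact alone says nothing about their sampling errors. Appendix A discusses these works.

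In this work, we show that the curve can conceal the noise level at which the sampler must work. Our contributions are as follows.

1. **A lower bound for schedule design.** Any rule that reads only the Fisher trajectory and the second moment has error $\Omega(d/n)$ on a target whose optimal error is $O(d\log n/n^2)$.
2. **A lower bound for error analysis.** Any error bound computed from these data is $\Omega(d/M)$ for all budgets below $M$, on a target that two steps sample with error $O(dM^{-10})$.
3. **Exact matching.** A family with nearly equal entropy curves and many equal moments can be corrected to have exactly equal curves, by adding exponentially small mass far away. This lets the first two results cover arbitrary rules, however sensitive to their input.

**General notation.** We write $\varphi_v$ for the $\mathcal N(0,vI)$ density and $\psi(x)=x\log x$. For a measure $\mu$ on $\mathbb R$, $\|\mu\|$ is its total variation, $\mu_v=\mu*\varphi_v$, and $\mathcal H_\mu(v)=\int\psi(\mu_v)$. The constants $c,C$ are absolute. Inequalities involving $M$ or $N$ are asserted for sufficiently large values.

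## 2 Preliminaries and Problem Setup

**Forward process.** A schedule is a pair of continuous functions $f\ge0$, $g>0$ on $[0,T]$. The process $dX_t=-fX_t\,dt+\sqrt g\,dB_t$, $X_0=X_\star\sim p_\star$, has the law $p_t$ of $\alpha_tX_\star+\sigma_tZ$. Here $\alpha_t=e^{-\int_0^tf}$ and $V(t):=\sigma_t^2/\alpha_t^2=\int_0^tg/\alpha^2$.

**Reverse process.** We use the KWS sampler. It starts from $\mathcal N(0,\sigma_T^2I)$ and integrates the reverse SDE over $n$ equal steps, freezing the exact score at the start of each. Put $t_k=kT/n$, $V_k=V(t_k)$ and $\Delta_k=V_k-V_{k-1}$. After division by $\alpha_t$, the sampler is
$$Y_n\sim\mathcal N(0,V_nI),\qquad Y_{k-1}=Y_k+b_k\nabla\log(p_\star*\varphi_{V_k})(Y_k)+\sqrt{\Delta_k}\,Z_k,\tag{1}$$
where $b_k=\int_{t_{k-1}}^{t_k}(\alpha_t/\alpha_{t_k})\,dV(t)$. Its output $Y_0$ has density $\hat p_\star$.

### 2.1 Design from the Fisher Trajectory

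The *profile* of a target consists of $d$, $\|X_\star\|_{L_2}^2$ and the function $V\mapsto\mathcal J(p_\star*\varphi_V)$ on $[0,\infty)$, where $\mathcal J(p)=\int\|\nabla\log p\|^2p$. A *profile rule* is any map from a profile and a budget $n$ to a schedule.

The profile determines the KWS control problem and its solution. It also determines their Girsanov bound before any relaxation (Appendix B).

We call an $n$-step schedule **$M$-admissible** if
$$\frac Tn f_{\max}\le\log M,\qquad \frac{\sigma_T^2}{\alpha_T^2}\le e^M\frac{\|X_\star\|_{L_2}^2}{d}.$$
The schedules in Theorem 2 of KWS have $\frac Tnf_{\max}\le\frac{\log n}{2n}$ and $\sigma_T^2/\alpha_T^2=n\|X_\star\|^2_{L_2}/d$. They are therefore $M$-admissible for $n\le M$. So are those in their Theorem 3, for fixed constants and large $M$.

**Regularity of the targets.** Our targets are products of densities $\mu*\varphi_1$, where $\mu$ has all moments. Derivatives of $\log(\mu*\varphi_1)$ are polynomials in conditional moments of the Gaussian noise, so Assumption 1 of KWS holds.

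## 3 Main Results

Section 3.1 gives the lower bound and its consequences. Section 3.2 gives the matching theorem used to construct the targets. We sketch the proofs in Section 4 and give them in full in Appendices D and E.

### 3.1 One Fisher Trajectory, Many Incompatible Targets

**Theorem 1.** *For every sufficiently large $M$ and every $d\ge1$, there are targets $p^0,\dots,p^M$ on $\mathbb R^d$ with the same profile and $\mathcal L\le CM\log M$ such that:*

1. *Every $M$-admissible schedule with $n<M$ steps has $\mathrm{KL}(p^j\|\hat p^j)\ge cd/M$ for at least $M-n$ indices $j\geq1$.*
2. *For every $j$ and $4\le n\le M$, some $M$-admissible $n$-step schedule has*
$$\mathrm{KL}(p^j\|\hat p^j)\le C\,\frac dM\,\frac{\log n}{n}.$$
*One $M$-admissible schedule with at most $Mn$ steps achieves this for all $j$.*
3. *Some $M$-admissible two-step schedule has $\mathrm{KL}(p^0\|\hat p^0)\le CdM^{-10}$.*

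At accuracy $cd/(2M)$, each target needs $O(1)$ steps, while the family needs $\Theta(M)$. For $M=\lfloor cd\rfloor$, each target reaches KL error $0.01$ in a number of steps independent of $d$. An admissible profile rule with any budget $n\le M/2$ has error at least $1$ on at least half of $p^1,\dots,p^M$.

**Corollary 1.** *Let $n$ be large. For every $d$ and every profile rule whose $n$-step schedules are $2n$-admissible, there is a target with $\mathcal L\le Cn\log n$ on which*
$$\mathrm{KL}_{\rm rule}\ge c\,\frac dn,\qquad \inf_{(f,g)}\mathrm{KL}\le C\,\frac{d\log n}{n^2}.$$

*Proof.* Take $M=2n$. The rule returns the same schedule for all the $p^j$. ∎

**Corollary 2.** *Let $\mathcal B$ be an upper bound on the KL error, valid under Assumption 1 of KWS, that depends only on the profile, the schedule and $n$. At $p^0$, it is at least $cd/M$ for every $M$-admissible schedule with $n<M$, although two steps achieve $CdM^{-10}$.*

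*Proof.* The same value of $\mathcal B$ bounds the error on every $p^j$. ∎

### 3.2 From Approximate to Exact Matching

Let $N$ be an integer and $R=N^{100}$. Positive measures $\mu^0,\dots,\mu^M$ on $[-R,R]$, with $M\le N$, are **$N$-matched** if:

- **(M1)** Each has mass at most $2-1/N$ and atoms of mass at least $2^{-N}$ at $\pm R$. Each gives mass at least $r^N$ to $[x-r,x+r]$ whenever $x$ is in its support and $0<r\le1/2$.
- **(M2)** Their moments of orders $0,\dots,N^5$ agree.
- **(M3)** $|\mathcal H_{\mu^j}(v)-\mathcal H_{\mu^0}(v)|\le e^{-N^2}$ for all $j$ and all $v\ge e^{-1/\log N}$.

**Theorem 2.** *For large $N$ and any $N$-matched family, there are positive measures $\nu^j$ supported outside $[-R,R]$, with $\int(1+x^2)\,d\nu^j\le e^{-N/2}$, such that the following holds. The measures $\mu^j+\nu^j$ have finite, equal moments of all orders. For each $v\ge1$, the functions $(\mu^j+\nu^j)_v$ have equal entropy and equal Fisher information.*

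## 4 Proof Sketches for Theorems 1 and 2

**Proof Sketch for Theorem 1.** It suffices to work on the line.

**Step 1: Two patterns.** We decorate a wide Gaussian with combs and sine waves. Combs of widely different periods can all be sampled by one step that projects onto the nearest tooth. A sine wave of period $h$ requires a noise level near $h^2$.

**Step 2: Cancellation.** Let $\ell$ and $m$ be the entropy deficits of the two patterns as functions of log-variance. Mixing over periods convolves these functions with the mixing weights. Since $\ell*m=m*\ell$, a localized positive mixture of sine waves has the same deficit as a signed mixture of combs.

**Step 3: Hiding a scale.** Target $j$ contains sine waves near the $j$-th of $M$ separated scales, and its combs are adjusted to cancel their entropy. A schedule with $n$ steps misses at least $M-n$ scales. Theorem 2 makes the cancellation exact.

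**Proof Sketch for Theorem 2.** The entropy discrepancy is analytic in a thin strip. We express it through the entropy of a point mass placed at the zero of a power-law density. Adding distant copies of these measures cancels the discrepancy and turns an $N$-matched family into an $N^2$-matched one. We then iterate.

## 5 Conclusion

The Fisher trajectory determines the Girsanov bound, but it determines neither the optimal sampling error nor a near-optimal schedule. A design that is near-optimal for each target must use more information.

Our lower bound has three limits. It concerns admissible schedules for sampler (1). It applies to budgets up to order $\mathcal L/\log\mathcal L$, so it does not show that the KWS upper bound is tight. Its targets are neither log-concave nor finite mixtures. We leave open whether a separation polynomial in $d$ is possible when $\mathcal L=O(\log d)$.

## A Additional Related Works

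Aghapour et al. (2026) and Wainwright (2026) choose grids through path-space bounds built from the denoising error. Their integrators differ from (1), and we do not claim the lower bound for them. Hurault et al. (2026) optimize output error using the covariance spectrum.

Jiao et al. (2025) prove an $\Omega(d/n^2)$ bound for a Gaussian target under standard learning rates. Xun and Price (2026) prove a $\tilde\Omega(\sqrt d)$ query bound with approximate scores by hiding a critical noise window. The idea of a hidden window is common to their work and ours. Their windows are moved by changing the size of a codebook, which changes the Fisher trajectory. Ours remain hidden when that trajectory is given exactly.

Guo et al. (2011) conjectured that the MMSE curve determines a real law up to translation and reflection. Mansanarez et al. (2023), extending work of Ledoux, proved special cases. The conjecture was disproved in arXiv:2612.27963, and we do not claim non-uniqueness as new. We need to preserve a prescribed family while matching its curves, so we prove Theorem 2 from the beginning.

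## B Supplement to Section 2

To obtain (1), apply Itô's formula to the reverse process divided by $\alpha_t$. Use $\nabla\log p_t(x)=\alpha_t^{-1}\nabla\log(p_\star*\varphi_{V(t)})(x/\alpha_t)$.

The same identity shows that the profile determines $\mathcal J_t$. The Fisher ODE of KWS then determines $\|\nabla^2\log p_t\|_{L_2}$. For $t<t'$, the reverse martingale property of the score gives
$$\mathbb E\|\nabla\log p_t(X_t)-\nabla\log p_{t'}(X_{t'})\|^2=\mathcal J_t+(1-2\alpha_{t'}/\alpha_t)\mathcal J_{t'},$$
so the profile also determines their Girsanov bound.

**Lemma 1.** *An $M$-admissible schedule has $\Delta_k\le b_k\le M\Delta_k$. Conversely, any $0=V_0<\dots<V_n\le e^M\|X_\star\|^2_{L_2}/d$ and $b_k\in[\Delta_k,3\Delta_k]$ arise from an $M$-admissible schedule.*

*Proof.* The first claim follows from the formula for $b_k$. For the second, choose a $C^1$ function $V$ with $V'>0$ and $V(t_k)=V_k$ that makes half of each increment in the first half of its step. On each step, let $f$ be a tent supported in the second half. As its integral rises from $0$ to $\log6$, $b_k$ rises continuously from $\Delta_k$ to at least $3\Delta_k$. Thus $\frac Tnf_{\max}\le4\log6$ suffices. Set $g=\alpha^2V'$. ∎

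## C Preliminaries

**Lemma 2.** *Let $\mu,\mu'$ be positive measures with mass at most $2$ and second moment at most $2R^2$, where $R\geq1$. Let $v\ge1/e$ and $\sigma=\mu-\mu'$.*

*(a) For every Borel set $I$,*
$$\int_I|\psi(\mu_v)-\psi(\mu_v')|\le C(R+\sqrt v)^{1/2}\Big(\int_I|\sigma_v|\Big)^{1/2}.$$
*If $\sigma$ vanishes within distance $D$ of $I$, this is at most $C(R+\sqrt v)e^{-D^2/4v}$.*

*(b) Any signed measure $\sigma$ on $[-r,r]$ with vanishing moments of orders $0,\dots,k$ satisfies $\|\sigma_v\|_1\le\|\sigma\|(r/\sqrt v)^{k+1}$.*

*(c) If $\mu,\mu'$ are supported in $[-R,R]$ and share their moments through order $k\ge6$, then $|\mathcal H_\mu(v)-\mathcal H_{\mu'}(v)|\le CR(R/\sqrt v)^{k/3}$ for $v\ge R^2$.*

*Proof.* The densities are at most $2$, and $|\psi(a)-\psi(b)|\le C|a-b|^{3/4}$ on $[0,2]$. Cauchy–Schwarz gives
$$\int_I|\sigma_v|^{3/4}\le\Big(\int_I|\sigma_v|\Big)^{1/2}\Big(\int|\sigma_v|^{1/2}\Big)^{1/2}.$$
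A second application, with weight $1+y^2$, gives $\int|\sigma_v|^{1/2}\le C(R+\sqrt v)$. This proves (a). For (b), Taylor-expand $\varphi_v(y-x)$ in $x$ and use $\|\varphi_1^{(l)}\|_1\le\sqrt{l!}$. Part (c) combines (a) and (b). ∎

**Lemma 3.** *If $\mu$ satisfies (M1), then $u\mapsto\mathcal H_\mu(e^u)$ extends holomorphically to $\Re u\ge-1$, $|\Im u|\le\theta:=N^{-1.1}$, with modulus at most $CN^{1.1}(1+|u|)$.*

*Proof.* Put $q=e^{-u}$. Let $r(y)$ be the distance from $y$ to the support, and put $e_y(x)=((y-x)^2-r(y)^2)/2$. Then
$$\mu_v(y)=\sqrt{q/2\pi}\;e^{-qr(y)^2/2}\,\mathcal Z(y),\qquad \mathcal Z(y)=\int e^{-qe_y}\,d\mu.$$
There is a set of mass at least $R^{-N}$ on which $e_y\le2$. For $|y|\le R$, take the $1/R$-neighborhood of a nearest support point. Otherwise take the nearer end atom.

This set contributes at least $cR^{-N}$ to $\Re\mathcal Z$. All points with $|q|e_y\le1/\theta$ contribute a nonnegative real part. The remaining points contribute at most $2e^{-1/(2\theta)}\ll R^{-N}$ in modulus. Hence $\Re\mathcal Z>0$ and $|\log\mathcal Z|\le N^{1.1}$, which defines a holomorphic $\log\mu_v(y)$.

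Finally, $|\mu_v|\le2\mu_{v'}$ with $1/v'=\Re q$, and $\int\mu_{v'}r^2\le2v'$. These bounds give locally uniform convergence of the entropy integral and the stated estimate. ∎

**Lemma 4.** *A signed measure $\omega$ on $[a-r,a+r]$ can be replaced by a measure $\omega'$ on that interval, with at most $2l$ atoms and $\|\omega'\|\le\|\omega\|$, such that every holomorphic $F$ satisfies*
$$\Big|\int F\,d(\omega-\omega')\Big|\le4\|\omega\|\,2^{-l}\sup_{|z-a|\le2r}|F|.$$
*If $\omega\ge0$, then $\omega'\ge0$ and the masses agree.*

*Proof.* By Carathéodory's theorem, each of $\omega^\pm$ shares its moments of orders below $l$ with a positive measure having at most $l$ atoms. Apply this to the Taylor polynomial of $F$ at $a$. ∎

## D Proof of Theorem 2

Fix an $N$-matched family and put
$$u_N=-\frac1{\log N},\quad A=\lceil N^{3/2}\rceil,\quad U=2\log R,\quad k=N^{10},\quad \bar v=N^{24}R^2,$$
$$w_-=e^{0.9Au_N},\qquad w_+=e^{A(U+1)}.$$

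### D.1 The Correcting Measures

Let $\rho^\infty(dx)=|x|^{2A-1}dx/(2^A(A-1)!)$, and let $\rho$ be its restriction to $|x|\le N^{16}R$. With $r=NR$, define
$$\eta=\int_1^2\sum_{1\le|i|\le k}(-1)^{i+1}\binom{2k}{k+i}\binom{2k}{k}^{-1}\delta_{iyr}\,dy.$$
The measure $\delta_0-\eta$ is an average of central differences, so its moments below order $2k$ vanish.

Also $\|\eta\|\le2k$, and $\eta$ has density at most $k/r$ in modulus, supported in $r\le|x|\le2kr$. There the density of $\rho$ is at least $r^{-1}(r^2/2A)^A$. Consequently
$$4w_+|\eta|\le\rho,\qquad \|\rho\|+w_+\le e^{N^{1.6}}.$$

Let $Z$ be standard normal, and let $\Lambda$ and $\beta$ be the values of $\rho_v/\varphi_v$ and $\eta_v/\varphi_v$ at $\sqrt vZ$. Then $|\beta|\le\Lambda/(4w_+)$. Since $\log\varphi_v$ is quadratic and $\eta$ matches the moments of $\delta_0$,
$$E_v(w):=\mathcal H_{\rho+w\delta_0}(v)-\mathcal H_{\rho+w\eta}(v)=\mathbb E\big[\psi(\Lambda+w)-\psi(\Lambda+w\beta)\big].\tag{2}$$

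For $1/e\le v\le\bar v$, we have $|\log\Lambda|\le N^C(1+|Z|)$ and $\mathbb E\Lambda(1+|Z|)\le N^C\|\rho\|$. Thus $E_v$ is holomorphic and bounded by $e^{N^2}$ on each disc $|w-w_0|\le w_0/2$ with $w_0\in[w_-,w_+]$.

### D.2 Representing the Discrepancy

**Lemma 5.** *Fix $j$ and let $F(u)=\mathcal H_{\mu^j}(e^u)-\mathcal H_{\mu^0}(e^u)$. There is a signed measure $\omega$ on $[w_-,w_+]$, with at most $N^7$ atoms and $\|\omega\|\le e^{-N^2/6}$, such that*
$$\Big|\int E_v\,d\omega-F(\log v)\Big|\le e^{-2N^4}\qquad\text{for } e^{u_N/2}\le v\le\bar v.$$

*Proof.* **Step 1: Complex bounds.** We use the two-constants theorem in this form. If a holomorphic function is bounded by $K$ on a disc and by $\varepsilon\le K$ on its real diameter, it is bounded by $\sqrt{\varepsilon K}$ on the concentric disc of one quarter the radius.

Apply this on discs of radius $\theta$, using (M3), Lemma 2(c) and Lemma 3. Cauchy's estimate then gives, for $|\Im u|\le\theta/8$,
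$$|F'(u)|\le e^{-N^2/3}\ \ (\Re u\ge u_N+\theta),\qquad |F'(u)|\le e^{-N^5(\Re u-U)/15}\ \ (\Re u\ge U+\tfrac12).$$

**Step 2: Deconvolution.** Define
$$Q(z)=\int e^{xz-x^2/2}\,d\rho^\infty(x),\qquad W=A^{-1}\log Q(Z).$$
The function $\log Q$ is even and convex, and $Q(0)=1$. Comparing Taylor coefficients gives $Q(z)\le e^{Az^2}$. Hence $W\ge0$, $\mathbb P(W\le1)\ge1/2$, and $W$ has a concave distribution function. Its density $\kappa$ is therefore nonincreasing.

A driftless subordinator with Lévy tail $\kappa$ has a potential measure $\mathcal U\ge0$ with Laplace transform $1/(z\hat\kappa(z))$ (Bertoin, 1996, Chapter III). Thus $\mathcal U*\kappa=1$ almost everywhere on $(0,\infty)$. Integrating over $[0,y+1]$ gives $\mathcal U([0,y])\le2(1+y)$. Set
$$\phi(u)=-\int_0^\infty F'(u+y)\,\mathcal U(dy).$$
By Fubini's theorem and $F(\infty)=0$,
$$\mathbb E\,\phi(u+W)=F(u).\tag{3}$$
The function $\phi$ obeys the bounds of Step 1 with $3$ and $15$ replaced by $4$ and $20$.

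**Step 3: A Stieltjes representation.** Let $\chi$ be the entire extension of the distribution function of $\mathcal N(0.75u_N,N^{-4.2})$. For $|\Im u|\le4/A$, it satisfies $|\chi(u)|\le e^{N^{1.3}}\chi(\Re u)$. Put
$$\Phi(x)=(\phi\chi)(A^{-1}\log x),\qquad \varepsilon_1=e^{-N^{4.1}}.$$
On the logarithmic sector $|x|\ge w_-/2$, $|\arg x|\le4$, we have $|\Phi|\le e^{-N^2/5}$. Moreover, $|\Phi|\le\varepsilon_1$ when $|x|\le2w_-$ or $|x|\ge w_+/2$. For real $u\ge u_N/2$, we have $|\Phi(e^{Au})-\phi(u)|\le\varepsilon_1$.

Define
$$\gamma(w)=-\frac1\pi\Im\Phi(we^{i\pi}),\qquad \Xi(x)=\int_{w_-}^{w_+}\frac{\gamma(w)}{x+w}\,dw.$$
Apply Cauchy's formula on $|x|>w_-$, slit along the negative axis, and discard the part of the cut beyond $w_+$ using the decay of $\phi$. Separately, apply Cauchy's theorem on the slit annulus $w_-<|x|<w_+$. For real $x$, these give
$$|\Xi(x)-\Phi(x)|\le C\varepsilon_1\quad(x\ge2w_-),\qquad |\Xi(x)|\le C\varepsilon_1\quad(|x|\ge4w_+).\tag{4}$$
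Also $|\Xi(x)|\le1$ and $x|\Xi'(x)|\le1$ for $x>0$.

**Step 4: Returning to entropy.** Differentiating (2) twice gives
$$\int_{w_-}^{w_+}\gamma E_v''\,dw=\mathbb E\big[\Xi(\Lambda)-\beta\,\Xi(\Lambda/\beta)\big],$$
where the last term is zero if $\beta=0$. By (4), that term contributes at most $C\varepsilon_1\|\eta\|$.

If $\rho$ were not truncated, scaling would give $\Lambda=v^AQ(Z)=e^{A(u+W)}$, with $u=\log v$. For $v\le\bar v$ and $|Z|\le N^3$, truncation changes this by a relative amount at most $e^{-N^7}$. The event $|Z|>N^3$ has probability at most $e^{-N^6/2}$. So (3) and (4) show that the integral equals $F(u)+O(k\varepsilon_1)$.

Now integrate by parts twice. Cauchy's estimates bound the boundary terms by $\varepsilon_1e^{2N^2}$ and give $\int|\gamma''|\le e^{-N^2/6}$. Divide $[w_-,w_+]$ into $O(A\log N)$ intervals $[a-r',a+r']$ with $r'\le a/4$. Apply Lemma 4 on each, with $l=N^5$, to $\gamma''(w)\,dw$. ∎

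### D.3 Iterating the Correction

We add mass at most $e^{-N}$ to each measure to obtain an $N^2$-matched family. Put $m_*=e^{-N^{1.7}}$.

**Entropy corrections.** For each $j\ge1$ and each atom $a\delta_w$ from Lemma 5, reserve two new locations among $lN^{17}R$, $1\le l\le2N^8$. Add translates of the following measures there.

| | First location | Second location |
|---|---|---|
| To $\mu^j$ | $(m_*+a)(\rho+w\eta)$ | $m_*(\rho+w\delta_0)$ |
| To every other $\mu^i$ | $(m_*+a)(\rho+w\delta_0)$ | $m_*(\rho+w\eta)$ |

These measures are positive. At each location their moments agree through order $k$.

**Moment corrections.** Put $H=R^2/k$, and let $L_i$ be the Lagrange polynomials for the nodes $iH$, $1\le|i|\le k$. On $|z|\le H$, the product formula gives
$$|L_i(z)|\le\frac{k\,(k+1)!^2}{(k+i)!\,(k-i)!}\le k(k+1)^2.$$
Cauchy's coefficient bound and (M2) then give $|\int L_i\,d(\mu^j-\mu^0)|\le e^{-N^5}$. Add to $\mu^j$ an atom at $iH$ of mass $m_*-\int L_i\,d(\mu^j-\mu^0)$. All moments through order $k=(N^2)^5$ now agree.

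**Verification.** The new supports lie in $[-R^2,R^2]$ and have the required end atoms. Each added copy of $\rho+w\delta_0$ or $\rho+w\eta$ gives mass at least $e^{-N^{1.8}}r^{2A}\ge r^{N^2}$ to every interval of radius $r\le1/2$ centered in its support. Thus (M1) and (M2) hold with $N^2$ in place of $N$.

For $e^{u_N/2}\le v\le\bar v$, the original measure and the added pieces are separated by gaps of at least $N^{16}R$. Split the line at the midpoints of the gaps. Lemma 2(a) shows that their values of $\mathcal H$ add, up to $e^{-N^7}$. Each pair in the table changes the $j$-th discrepancy by $-aE_v(w)$ and leaves the other discrepancies unchanged. The moment corrections contribute at most $e^{-N^5/3}$. By Lemma 5, the new discrepancies are at most $e^{-N^4}$.

For $v\ge\bar v$, apply Lemma 2(b) to the original difference and to each copy of $\delta_0-\eta$. Together with the bound on the moment corrections, this shows that the smoothed measures differ by at most $e^{-N^5/2}$ in $L^1$. Lemma 2(a) gives (M3) up to $v=e^2R^4$, and Lemma 2(c) gives it beyond.

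**The limit.** Repeat with $N_i=N^{2^i}$. Round $i$ adds mass at most $e^{-N_i}$ within radius $N_i^{200}$, so the total additions $\nu^j$ satisfy the stated bound and have all moments. Equality of moments passes to the limit. Equality of entropies for $v\ge1$ follows from Lemma 2(a). De Bruijn's identity $\mathcal H'=-\mathcal J/2$ gives equality of Fisher information. ∎

## E Proof of Theorem 1

Sampler (1) acts coordinatewise on product targets, and KL, second moments and Fisher information all add. It therefore suffices to treat $d=1$. Put
$$\Gamma=20\log M,\quad s_j=3j\Gamma,\quad N=M^{400M}=e^{20M\Gamma},\quad \epsilon=e^{-\sqrt N},\quad \Sigma=R=N^{100}.$$

### E.1 Two Patterns with Cancelling Entropies

Consider the following patterns of period one and mean one:
$$P^{\sin}=1+\tfrac12\sin2\pi x,\qquad P^{\rm comb}=\epsilon+(1-\epsilon)\sum_{i\in\mathbb Z}\delta_i.$$
Let $m(u)$ and $\ell(u)$ be their respective values of $\int_0^1\psi(P*\varphi_{e^u})$. A pattern dilated to period $h$, with its mean kept at one, has deficit $m(\log v-s)$ or $\ell(\log v-s)$ at variance $v$. Here $s=\log h^2$ is its *scale*.

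Fourier expansion gives $m(u),\ell(u)\le C\exp(-e^u)$ for $u\ge0$. For $u\le0$, we have $\ell(u)\le C(1+|u|)$ and $|m(u)-m(-\infty)|\le Ce^u$.

With $\lambda=\log4$, define
$$a(s)=\ell(s)-2\ell(s+\lambda)+\ell(s+2\lambda),\qquad \tilde a(s)=m(s)-2m(s+\lambda)+m(s+2\lambda).$$
The convolution $\ell*m$ converges absolutely. Taking its second difference in two ways gives
$$\int a(s)\,m(u-s)\,ds=\int\tilde a(s)\,\ell(u-s)\,ds.\tag{5}$$

The weight $a$ is nonnegative. Indeed, averaging the comb with its shift by $1/2$ gives the comb of period $1/2$. So $I(u)=\ell(u)-\ell(u+\lambda)$ is the mutual information between a fair choice of shift and the noisy observation on the circle. By data processing, $I$ is nonincreasing, and $a(s)=I(s)-I(s+\lambda)\ge0$.

The shift can be guessed with error probability at most $\epsilon+\exp(-e^{-u}/32)$. Fano's inequality therefore gives $0\le\log2-I(u)\le C(\sqrt\epsilon+e^{2u})$. Telescoping $a(s)=I(s)-I(s+\lambda)$ and using $\lambda\log2>0.9$, we find an absolute $K_0$ such that
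$$\int_{-K_0}^{K_0}a\ge\tfrac12,\qquad\int_{-4\log N}^\infty e^{|s|}a(s)\,ds\le C,\qquad|\tilde a(s)|\le Ce^{-|s|}.\tag{6}$$

We next discretize (5). For $N^{-5}\le|\tau|\le N^{20}$ and $|\arg\tau|\le1/N$, both patterns satisfy $\Re(P*\varphi_\tau)\ge\epsilon/2$ and $|P*\varphi_\tau|\le N^C$. This is immediate for the sine. For the comb, terms with $(x-i)^2\le2N|\tau|$ have positive real part, and the rest sum to at most $N^Ce^{-N/2}$ in modulus. Hence $m$ and $\ell$ are holomorphic and bounded by $N^C$ in the corresponding strip.

Restrict $a(s-s_j)\,ds$ and $\tilde a(s-s_j)\,ds$ to $[-3\log N,4\log N]$. Apply Lemma 4 with $l=N^3$ on $O(N\log N)$ intervals of length at most $1/(2N)$. We obtain atomic measures $\omega_j\ge0$ and $\tilde\omega_j$, with at most $N^5$ atoms in total over all $j$. By (5) and the doubly exponential tails,
$$\Big|\int m(\log v-s)\,d\omega_j-\int\ell(\log v-s)\,d\tilde\omega_j\Big|\le e^{-cN^3},\qquad 1/e\le v\le N^{16}.\tag{7}$$

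### E.2 Construction of the Targets

**Background.** Tile $[-R,R]$ with cells $I$ of length $N^{30}$, with $0$ as an endpoint. Give cell $I$ the constant density $c_I=\varphi_\Sigma(\text{center of }I)+\epsilon$. Add atoms of mass $\epsilon$ at $\pm R$.

**Patches.** Let $B$ be the convolution of $N^5+1$ copies of $\mathbf 1_{[0,1]}$. Its Fourier transform vanishes to order $N^5+1$ on $2\pi\mathbb Z\setminus\{0\}$. By Poisson summation, $\sum_i(qB)(x+i)$ is constant for every polynomial $q$ of degree at most $N^5$. This is the classical Schoenberg–Strang–Fix property. It implies that $B\cdot(P-1)$ has vanishing moments through order $N^5$.

A *patch* with $l$ blocks is the multiplier
$$1+\sum_{i=0}^{l-1}B(x-i)\,(P(x)-1),$$
dilated to period $h$ and placed to start $N^{11}$ from the left end of a cell. It dominates $\epsilon$ times Lebesgue measure and preserves moments through order $N^5$. It equals $P$ on a plateau bounded by two ramps of length at most $N^7$.

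A patch is *short* if $l=\lceil N^{11}/h\rceil$ and *long* if $l=\lceil N^{30}/2h\rceil$. The cell's *capacity* is $c_Ih(l_{\rm long}-l_{\rm short})$.

Lengthening a patch inserts whole periods into its plateau, translates its right ramp, and removes an equal length of flat background. Apply Lemma 2(a) with $D=N^{10}$. For $1/e\le v\le N^{16}$, replacing a short patch by a long one changes $\mathcal H$ by the capacity times the pattern's deficit, up to $e^{-N^3}$.

**Assigning cells.** Cells in $[-\sqrt\Sigma,\sqrt\Sigma]$ have capacities in $[x_0,2x_0]$ for some $x_0\asymp N^{-20}$. Fix a small absolute $\delta>0$. We realize each atom of $(\delta/M)\omega_j$ by sine patches, and each atom of $-(\delta/M)\tilde\omega_j$ by comb patches, at the atom's scale.

For an atom of weight $x>0$, a *forward* cell is long in $\mu^j$ and short in all the other measures, including $\mu^0$. For $x<0$, exchange long and short. A *reverse* cell has the opposite assignment.

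First use one reverse cell, of capacity $x'$. Then add forward cells until the unfilled part of $|x|+x'$ lies in $[x_0,3x_0)$. Fill that part with one last forward cell, multiplying its height in every measure by a factor in $[1/2,3]$.

Call the reverse and last cells *exceptional*, and all other cells *ordinary*. Exceptional cells have total mass at most $N^{-14}$. The ordinary cells of an atom have total capacity between $|x|-2x_0$ and $2|x|$, and there are none if $|x|<x_0$. In particular, no ordinary patch has $h^2>N^{1/5}$. By (6), there are enough cells when $\delta$ is small.

**Matching.** The measures $\mu^0,\dots,\mu^M$ satisfy (M1), because they dominate $\epsilon^2/2$ times Lebesgue measure on $[-R,R]$. They satisfy (M2) by construction.

Property (M3) follows from (7) for $v\le N^{16}$. For larger $v$, apply Lemma 2(b) to each block, whose radius is at most $N^7$. The smoothed measures then differ by at most $e^{-N^5}$ in $L^1$, and parts (a) and (c) of that lemma give (M3).

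Apply Theorem 2, normalize $\mu^j+\nu^j$ to a probability measure $\mu$, and set $p^j=\mu*\varphi_1$. The normalizing constant is the same for all $j$ and equals $1+O(N^{-14})$. The targets have the same profile, second moment $(1+o(1))\Sigma$, and Fisher information at most $1$. Hence $\mathcal L\le CM\log M$.

**Local estimates.** Write $S_v=(\log\mu_v)'$ and $v_k=1+V_k$, so that step $k$ uses $S_{v_k}$.

In each ordinary cell, take the plateau of its long patch, if any, and its longest patch-free interval. Trim between $N^{10}$ and $2N^{10}$ from both ends, leaving whole periods of the pattern. Call the resulting intervals *cores*. A flat core has pattern $P=1$ and period one. Points outside the cores have total mass at most $N^{-13}$.

We use three estimates.

- **(P1)** Within distance $N^9$ of a core and for $1\le v\le N$, $\mu_v$ agrees with the appropriate multiple of the smoothed periodic pattern up to relative error $e^{-N^3}$. Their scores differ by at most $e^{-N^3}$.
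- **(P2)** For $|y|\le R$ and $1\le v\le N$, we have $|S_v(y)|\le N/\sqrt v$.
- **(P3)** For all $y$ and $v$, we have $v|S_v(y)|\le|y|+\sqrt{2\Sigma}$.

The first two follow from Gaussian tails and $\mu_v(y)\ge e^{-3\sqrt N}$. For the third, $vS_v(y)$ is the mean of $X-y$ after reweighting $\mu$ by $e^{-(X-y)^2/2v}$. This reweighting decreases the mean of $(X-y)^2$.

### E.3 Proof of the Lower Bound

Fix an $M$-admissible schedule with $n<M$ steps. The windows $[s_j-\Gamma,s_j+\Gamma]$ are disjoint and exclude $\log v_0=0$. At least $M-n$ of them contain no $\log v_k$. Fix such a $j$, and put $h_j=e^{s_j/2}$.

Let $\zeta$ equal the underlying unit-amplitude sine wave on those sine cores of $\mu^j$ with $|s-s_j|\le K_0+1$, and zero elsewhere. By (6), these cores have mass at least $c/M$. The function $\zeta$ is $C/h_j$-Lipschitz and has an antiderivative bounded by $Ch_j$.

**Step 1: High noise erases the wave.** Let $k$ be the largest index with $v_k<e^{s_j-\Gamma}$. If $k<n$, then $Y_k$ contains independent Gaussian noise of variance at least $h_j^2e^\Gamma/2$. Integration by parts gives
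$$|\mathbb E\zeta(Y_k)|\le Ce^{-\Gamma/2}.$$
If $k=n$, the same bound follows from $V_n\le N$, since $\zeta$ vanishes on $[-N^{10},N^{10}]$.

**Step 2: Low noise cannot rebuild it.** By (P3) and Lemma 1,
$$\|Y_{i-1}\|_{L_2}\le(M+1)\|Y_i\|_{L_2}+M\sqrt{2\Sigma}+\sqrt{V_n}.$$
Since $V_n\le2e^M\Sigma$, every iterate satisfies $\|Y_i\|_{L_2}\le N\sqrt\Sigma$. Thus $\mathbb P(|Y_i|>R)\le N^{-98}$.

Consider a step $i\le k$. Its noise changes $\mathbb E\zeta$ by at most $C\sqrt{\Delta_i}/h_j\le Ce^{-\Gamma/2}$. If $|Y_i|\le R$, then (P2) bounds its drift displacement by $N^2$. The drift can therefore change $\zeta$ only near one of the selected cores. There (P1) gives $|S_{v_i}|\le C/h_j$, so the change is at most $Cb_i/h_j^2\le CMe^{-\Gamma}$. Summing over the steps gives
$$|\mathbb E\zeta(Y_0)|\le CM^{-9}.$$

**Step 3: The KL bound.** The variational formula for KL and $\log x\le x-1$ give
$$\mathrm{KL}(p^j\|\hat p^j)\ge\mathbb E_{p^j}\log(1+\zeta/4)-\tfrac14\mathbb E\zeta(Y_0).$$
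On each selected core, $p^j$ is proportional to $1+\zeta/2+o(1)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/4$, the first term is at least $1/40$ times the mass of these cores. Hence the KL error is at least $c/M$, proving part 1. ∎

### E.4 Proof of the Upper Bounds

We use $K$ steps, with
$$v_K=1+\Sigma,\quad b_K=2\Sigma,\qquad v_1=2,\quad b_1=2.$$
There are at most $M^2$ intermediate levels, all in $[e^{2\Gamma},N^{1/5}]$, and each has $b_k=\Delta_k$. Lemma 1 supplies an admissible schedule.

For target $j\geq1$, the intermediate levels are $n-2$ geometrically spaced values from $v^-=e^{s_j}/n$ to $v^+=ne^{s_j}$. For the common schedule, take the union of these grids. For part 3, use no intermediate levels.

**Step 1: The first step produces the background.** The cell masses of $\mu$ and $\varphi_\Sigma$ differ by $O(N^{-14})$ in total, and each cell has length $N^{-20}\sqrt\Sigma$. In units of $\sqrt\Sigma$, the densities $\mu_{1+\Sigma}$ and $\varphi_{2\Sigma}$, and their derivatives, therefore differ uniformly by $O(N^{-14})$. It follows that
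$$|y+2\Sigma S_{1+\Sigma}(y)|\le N^{-13}\sqrt\Sigma\qquad\text{for }|y|\le\sqrt{\Sigma\log N}.$$
Thus $Y_{K-1}$ has density at least $(1-2N^{-1/2})\varphi_\Sigma$ on $|x|\le2\sqrt\Sigma\log N$.

**Step 2: Reduction to a circle.** For a core with pattern $P$ and period $h$, run the remaining steps on $\mathbb R/h\mathbb Z$ with the periodic scores, starting from the uniform law. Let $\hat P$ be the output density relative to the uniform law. The last Gaussian increment gives $\hat P\ge ce^{-h^2}$.

Lift this chain to the line. Paths with all $|Z_k|\le N$ move by at most $N^3$. For such paths ending in the core, (P1) shows that their transition densities agree with those of the actual sampler up to a factor $1+O(e^{-N^2})$. All other paths contribute at most $e^{-N^2/3}$ to $\hat P$. Hence, on cores inside $|x|\le\sqrt\Sigma\log N$,
$$\hat p^j\ge(1-CN^{-1/2})\,c_I\hat P.$$

We also need crude bounds elsewhere. For $|x|\le\sqrt\Sigma\log N$, consider $Y_{K-1}\in[x-1,x+1]$ and intermediate noises $|Z_k|\le1$. By (P2), these paths give $\hat p^j(x)\ge e^{-N^5}$. Starting near the origin instead gives $\hat p^j(x)\ge e^{-x^2-N^5}$ for all $x$.

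We have $p^j\le1$, and the non-core mass is at most $N^{-13}$. Beyond $\frac12\sqrt\Sigma\log N$, the integral of $(x^2+N^5)p^j$ is smaller than any fixed power of $1/N$. Combining these estimates gives
$$\mathrm{KL}(p^j\|\hat p^j)\le\sum_{\rm cores}p^j(\text{core})\,\mathrm{KL}(P_1\|\hat P)+N^{-1/3},\tag{8}$$
where $P_1$ is the period-$h$ pattern smoothed at variance one. Flat cores contribute zero.

**Step 3: Combs.** By (6), comb cores with $s\le\Gamma$ have total mass at most $Ce^{-2\Gamma}$. Their divergence in (8) is at most $C(1+h^2)\le Ce^\Gamma$.

Now suppose $e^\Gamma\le h^2\le N^{1/5}$. The last drift step $y\mapsto y+2S_2(y)$ is the posterior mean at noise variance two. If $y$ is at distance at least one from every midpoint between teeth, this mean lies within
$$Ch\big(e^{-h/2}+e^{-\sqrt N/2}\big)\le1/h$$
of the nearest tooth.

The variable $Y_1$ is uniform or contains Gaussian noise of variance at least $e^\Gamma$. So it lies near a midpoint with probability at most $Ce^{-\Gamma/2}$. On the circle there is just one tooth, and the last step adds unit Gaussian noise. Convexity of KL gives
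$$\mathrm{KL}(P_1\|\hat P)\le Ce^{-\Gamma/2}+h^{-2}+C\epsilon h^2.$$
Thus all combs together contribute $O(M^{-10})$. Since $\mu^0$ has no sine cores, this proves part 3, and the same bound gives part 2 for $j=0$.

**Step 4: Sine waves.** Let $J_v$ be the Fisher information of a smoothed sine pattern on its circle. Then $J_v\le Ch^{-2}e^{-v/h^2}$, and its score is bounded by $C/h$.

Compare the circle sampler with the exact reverse process using Girsanov's theorem. Since the score is a reverse martingale, a step with $b_k=\Delta_k$ costs
$$\tfrac12\int_{v_{k-1}}^{v_k}(J_v-J_{v_k})\,dv.$$
We divide the total cost into three parts.

- Initialization and the steps above $v^+$ cost at most $m(\log v^+-s)\le Ch^2/v^+$, by de Bruijn's identity.
- The steps below $v^-$, including the last, cost at most $Cv^-/h^2$, by the bound on the score.
- Between $v^-$ and $v^+$, we have $\Delta_k\le C\frac{\log n}nv_{k-1}$. These steps cost at most $C\frac{\log n}n\int v(-J_v')\,dv\le C\frac{\log n}n$.

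Therefore
$$\mathrm{KL}(P_1\|\hat P)\le C\,\frac{\log n}{n}\,e^{|s-s_j|}.$$
The masses of the sine cores of $\mu^j$ are dominated by $(C/M)\omega_j$. By (6), their total contribution to (8) is at most $C\log n/(Mn)$. This absorbs the other terms when $n\le M$. The argument applies both to the individual grid and to the union of the grids, which proves part 2. ∎
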